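\documentclass[11pt,fleqn,amsmath,amssymb,physrev]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\ii}{\mathrm{i}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\arc}{\mathcal{C}}
\newcommand{\ed}{E_{\mathrm d}}
\newcommand{\easync}{E_{\mathrm{async}}}
\newcommand{\eglob}{E_{\mathrm{glob}}}
\newcommand{\edeath}{E_{\mathrm{death}}}

\begin{document}

\title{A sharp condition for uniqueness of the collective oscillation\\
in a Lorentzian population of phase oscillators under global feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Global feedback can drive coupled oscillators to synchronous oscillation, to
asynchrony, or to oscillation death. Ozawa and Kori obtained phase diagrams with
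all three states from the Ott--Antonsen equation of a Sakaguchi--Kuramoto model
with Lorentzian frequencies and linear feedback. Their diagrams rest on a
numerically supported assumption that there are no further bifurcations of limit
cycles. We prove this assumption when $1+K\sin\beta\ge0$, where $K$ is the
coupling strength in units of the central frequency and $\beta$ is the phase lag.
In this range, for every strength and phase offset of the feedback, the equation
has at most one periodic orbit. The orbit is hyperbolic and stable, and it exists
exactly between the Hopf threshold and a single heteroclinic threshold, which may
be infinite. The condition is sharp: whenever it fails, some feedback produces
two periodic orbits. Under the same condition we find the exact feedback
strengths needed to quench a synchronized population and to desynchronize it from
every initial state.
\end{abstract}
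\maketitle

\section{Introduction}

Interacting oscillators often settle into a common rhythm
\cite{Kuramoto,Pikovsky}. The rhythm is not always welcome: excessive neuronal
synchrony, for example, accompanies Parkinson's disease \cite{Hammond}. One way
to remove it is to measure the mean field and return it to the population as a
stimulus. Such feedback can desynchronize the oscillators
\cite{Rosenblum,Popovych}, but it can also stop them altogether \cite{Franci}. To
design it, one needs to know every state into which the population may fall.

Ozawa and Kori \cite{OK} studied this question for the Sakaguchi--Kuramoto model
\cite{SK} with linear feedback, which the Ott--Antonsen ansatz \cite{OA08}
reduces to a planar equation. They computed its local bifurcation curves and
traced a heteroclinic curve numerically. These curves bound the region of
synchronous oscillation if periodic orbits undergo no other bifurcation, such as
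a saddle--node bifurcation of limit cycles. They tested this proviso by a
numerical search. They also found the least feedback strength that makes
asynchrony locally stable. For the strength that causes oscillation death, and
for the strength that desynchronizes without bistability, they gave approximate
formulas.

The same planar equation arises for Kuramoto models with symmetry-breaking or
matrix coupling \cite{CMG,MGC,BBA,FA}. Its limit cycles are followed numerically
in Refs.~\cite{CMG,MGC}, and the diagram of Ref.~\cite{FA} is derived from
stationary solutions. To our knowledge, the number of limit cycles has not been
determined. The equation is the sum of a linear and a homogeneous cubic vector
field. For such sums there are bounds on the number of cycles under various sign
conditions \cite{CGP,GLT,HLL}, but we know of none that covers the whole plane of
feedback parameters.

In this paper we show that the answer is governed by the sign of
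$\Omega'=1+K\sin\beta$. For the reduced equation we prove the following.
(i) If $\Omega'\ge0$, there is at most one periodic orbit for any feedback. It is
stable and hyperbolic, and it can disappear only at the Hopf threshold of the
asynchronous state or at a heteroclinic cycle of saddles or saddle--nodes
(Theorem~\ref{thm:main}). This covers all $\beta\ge0$, and in particular the
diagrams in Fig.~2 of Ref.~\cite{OK}.
(ii) If $\Omega'<0$, uniqueness fails for some feedback, and the proviso fails
even in a parameter range admitted in Ref.~\cite{OK} (Theorem~\ref{thm:sharp}).
(iii) For a population that synchronizes without feedback, we determine exactly
when feedback can make asynchrony globally stable. If $\Omega'\ge0$, we also
obtain the exact optimal strengths for global desynchronization and for
oscillation death (Theorem~\ref{thm:opt}).
Finally, we carry the convergence statements over to the order parameter of the
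infinite population with an arbitrary initial density.

\section{Model}\label{sec:model}

The model of Ref.~\cite{OK} is
\begin{align}
\dot\theta_j=\omega_j+KR\sin(\Theta-\theta_j+\beta)
 +ER\cos(\Theta-\delta)\sin\theta_j ,\label{eq:model}
\end{align}
where $r=Re^{\ii\Theta}$ is the population average of $e^{\ii\theta_j}$. The
coupling has strength $K\ge0$ and phase lag $|\beta|<\pi/2$. The feedback has
strength $E>0$ and phase offset $\delta$. The frequencies have density
$g(\omega)=(\gamma/\pi)/[(\omega-1)^2+\gamma^2]$ with $\gamma>0$. For infinitely
many oscillators on the Ott--Antonsen manifold,
\begin{align}
\dot r=(\ii-\gamma)r+\Phi(r)-\overline{\Phi(r)}\,r^2,\qquad
\Phi(r)=\kappa r-\frac E2\re(re^{-\ii\delta}),\label{eq:OA}
\end{align}
where $\kappa=\kappa_1+\ii\kappa_2=Ke^{\ii\beta}/2$. We consider
Eq.~\eqref{eq:OA} on the unit disk. As in Ref.~\cite{OK}, we write
\begin{align}
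\Lambda=\kappa_1-\gamma,\qquad \Omega=1+\kappa_2,\qquad
\Omega'=1+2\kappa_2,\qquad \tilde\omega=\Omega'-\gamma\tan\beta .
\end{align}
Without feedback the population synchronizes when $\Lambda>0$, and its collective
frequency is then $\tilde\omega$.

We encode the feedback by
\begin{align}
a=a_1+\ii a_2=\kappa-\frac E4e^{-\ii\delta},\qquad b=\frac E4=|a-\kappa| .
\label{eq:ab}
\end{align}
With $\vartheta=\Theta-\delta/2-\pi/4$, Eq.~\eqref{eq:OA} reads
\begin{align}
\dot R=R\left[-\gamma+(1-R^2)(a_1+b\sin2\vartheta)\right],\qquad
\dot\vartheta=1+(1+R^2)(a_2+b\cos2\vartheta).\label{eq:polar}
\end{align}
When convenient, we treat $\gamma>0$, $b>0$ and $a\in\mathbb C$ as independent
parameters. Since $\dot R=-\gamma$ at $R=1$, all orbits enter a compact subset of
the open disk.

We map the open disk onto the plane and rescale time by
\begin{align}
\zeta=\xi+\ii\eta=\varrho e^{\ii\vartheta},\quad \varrho=\frac{2R}{1-R^2},\quad
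u=\sqrt{1+\varrho^2}=\frac{1+R^2}{1-R^2},\quad d\tau=(1+R^2)\,dt .
\end{align}
These are the hyperboloid coordinates of the Poincar\'e disk; see Ref.~\cite{CEM}
for the role of hyperbolic geometry in Kuramoto models. Because
$d\log\varrho/d\log R=u$, Eq.~\eqref{eq:polar} becomes
\begin{align}
&\frac{d\zeta}{d\tau}=X(\zeta):=(f+\ii k)\zeta+\ii b\bar\zeta,\label{eq:X}\\
&f=a_1-\frac\gamma2(1+u),\qquad k=a_2+\frac12\Bigl(1+\frac1u\Bigr).\notag
\end{align}
The term that breaks rotational symmetry is now linear, and both $f$ and $k$
decrease strictly with $\varrho$. The polar and Cartesian components of
$X=X_1+\ii X_2$ are
\begin{align}
&\frac{d\log\varrho}{d\tau}=w:=f+b\sin2\vartheta,\qquad
\frac{d\vartheta}{d\tau}=v:=k+b\cos2\vartheta,\label{eq:wv}\\
&X_1=f\xi+(b-k)\eta,\qquad X_2=f\eta+(b+k)\xi .\label{eq:cart}
\end{align}
The divergence of $X$ depends on $u$ alone:
\begin{align}
T=2f-\frac\gamma2\Bigl(u-\frac1u\Bigr).\label{eq:T}
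\end{align}
It decreases strictly from $T(1)=2(a_1-\gamma)$. The flow commutes with
$\zeta\mapsto-\zeta$.

The condition used in our main theorem is
\begin{align}
a_2+b+\tfrac12\ge0,\qquad\text{that is,}\qquad
2\Omega'+E(1+\sin\delta)\ge0 .\label{eq:H}
\end{align}
It implies $k+b>0$ everywhere. It holds for all $(E,\delta)$ if and only if
$\Omega'\ge0$.

\section{Effect of feedback on the global dynamics}

\subsection{Classification of fixed points}

The origin is the asynchronous state. Its eigenvalues are
\begin{align}
a_1-\gamma\pm\sqrt{b^2-k(1)^2},\qquad k(1)=1+a_2 .\label{eq:origin}
\end{align}
An oscillation-death state is an asymptotically stable nonzero fixed point. Below,
sinks, sources and saddles are understood to be hyperbolic.

We have $f+\ii k=a-c(u)$, where $c(u)=\frac\gamma2(1+u)-\frac\ii2(1+1/u)$. The arc
$\arc=\{c(u):u>1\}$ is the graph of the increasing concave function
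\begin{align}
y=-\frac{x}{2x-\gamma},\qquad x>\gamma,\label{eq:arc}
\end{align}
whose values fill $(-1,-1/2)$. By Eq.~\eqref{eq:wv}, the pairs $\pm\zeta$ of
nonzero fixed points correspond, with multiplicity, to the roots $u>1$ of
\begin{align}
G(u):=f^2+k^2=b^2 .
\end{align}
Geometrically, these are the points where $\arc$ meets the boundary of the disk
$D=\{z:|z-a|<b\}$. This boundary always passes through $\kappa$. There are at
most four roots, since $u^2(G-b^2)$ is a quartic polynomial, and $G\to\infty$ as
$u\to\infty$.

Write $\kappa-c(u)=\lambda+\ii\nu$, so that
\begin{align}
\lambda(u)=\Lambda-\frac\gamma2(u-1),\qquad
\nu(u)=\frac12\Bigl(\Omega'+\frac1u\Bigr).
\end{align}
Then $G-b^2=\lambda^2+\nu^2-\frac E2(\lambda\cos\delta-\nu\sin\delta)$. Hence $D$
meets $\arc$ exactly when
\begin{align}
E>\ed(\delta):=\inf_{u>1}\frac{2(\lambda^2+\nu^2)}{\lambda\cos\delta-\nu\sin\delta}.
\label{eq:ed}
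\end{align}
The infimum is over those $u$ for which the denominator is positive, and it is
$\infty$ if there are none.

At a nonzero fixed point, the stability matrix in the variables
$(\log\varrho,\vartheta)$ is
\begin{align}
\begin{pmatrix}(u-1/u)\,df/du&-2k\\ (u-1/u)\,dk/du&2f\end{pmatrix}.
\end{align}
Its trace is $T$. Its determinant is $(u-1/u)\,dG/du$, which has the sign of
\begin{align}
P:=u^2\frac{dG}{du}=-\gamma u^2f-k .\label{eq:P}
\end{align}
Differentiation gives
\begin{align}
\frac{dP}{du}=-\gamma uT+\frac{\gamma^2}2+\frac1{2u^2}.\label{eq:dP}
\end{align}

\begin{proposition}\label{prop:fixed}
\textup{(a)} Every root except possibly the largest gives linearly unstable fixed
points.

\textup{(b)} A root with $k\ge0$ either gives sinks, or is the smallest root and
gives saddles or saddle--nodes.

\textup{(c)} Assume Eq.~\eqref{eq:H}. If $E>\ed(\delta)$, the largest root gives
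sinks. Otherwise there is no oscillation-death state.
\end{proposition}

\begin{proof}
(a) If the fixed point is not linearly unstable, then $T\le0$ and $P\ge0$ at the
root. Since $T$ decreases, Eq.~\eqref{eq:dP} gives $P>0$ for all larger $u$. Thus
there is no larger root.

(b) Suppose that $k\ge0$ and $P\ge0$ at some $u_1>1$. Then $f\le0$ by
Eq.~\eqref{eq:P}, so $T(u_1)<0$, and $P>0$ on $(u_1,\infty)$. In particular, a
root with $k\ge0$ and $P>0$ gives sinks. If a root $u_2$ has $k\ge0$ and $P\le0$,
the same observation shows that $P<0$ on $(1,u_2)$, so $u_2$ is the smallest root.
For $P(u_2)<0$ it gives saddles. For $P(u_2)=0$ we have $T<0$ and $dP/du>0$. The
root is then double, gives saddle--nodes, and is the strict global minimum of $G$.

(c) We may assume that a root exists. Let $u_2$ be the largest, so that
$P(u_2)\ge0$. Suppose $f(u_2)\ge0$, and let $u_3\ge u_2$ be the zero of $f$. If
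$u_3>u_2$, then $-b<k(u_3)<k(u_2)\le b$. Hence $G(u_3)<b^2$ and there is a larger
root. If $u_3=u_2$, then $k(u_2)=b$ and $P(u_2)<0$. Both are impossible, so
$f(u_2)<0$ and $T(u_2)<0$.

If $P(u_2)>0$, the root gives sinks and $D$ meets $\arc$. If $P(u_2)=0$, then
$k(u_2)>0$ by Eq.~\eqref{eq:P}. By the proof of (b), $D$ then misses $\arc$, and
the only nonzero fixed points are two saddle--nodes.
\end{proof}

\subsection{Limit cycles and the phase diagram}\label{sec:cycles}

A \emph{separatrix cycle} is a Jordan curve made of fixed points and connecting
orbits that all run in the same sense around the curve. Homoclinic loops are
included. A \emph{loop} is a periodic orbit or a separatrix cycle.

We use the Poincar\'e--Bendixson theorem in Thieme's form \cite{Thieme}. Consider
a bounded solution of a planar equation whose right-hand side converges locally
uniformly, as $t\to\infty$, to a smooth autonomous field. Suppose that this field
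has finitely many fixed points near the limit set of the solution. Then the limit
set is a fixed point, or is a union of periodic orbits and possibly centers, or
contains fixed points joined cyclically by orbits. In particular, a limit set is
a single fixed point or contains a loop.

Loops are analyzed in three steps. Appendix~\ref{app:loops} shows that under
Eq.~\eqref{eq:H} every loop winds counterclockwise around the origin.
Appendix~\ref{app:stability} compares a periodic orbit with its reflection in the
real axis and concludes that it is stable. Appendix~\ref{app:boundary} follows the
orbit as $a_1$ varies. Together with Proposition~\ref{prop:fixed}, these steps
give the phase diagram.

\begin{theorem}\label{thm:main}
Assume Eq.~\eqref{eq:H}, as is the case for all $(E,\delta)$ when $\Omega'\ge0$.
There is a continuous function $a_*=a_*(\gamma,a_2,b)$ with values in
$[\gamma,\infty]$ such that Eq.~\eqref{eq:OA} has the following properties.
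\begin{enumerate}
\item[\textup{(a)}] A periodic orbit exists if and only if $\gamma<a_1<a_*$. It is
unique, it is symmetric under $r\mapsto-r$, and $\dot\Theta>0$ along it. Its
nontrivial Floquet multiplier is at most
\begin{align}
\exp\Bigl(-2\gamma\oint\frac{R^2}{1-R^2}\,dt\Bigr)<1 .\label{eq:floquet}
\end{align}
\item[\textup{(b)}] A separatrix cycle exists if and only if $a_1=a_*>\gamma$. It
surrounds the origin, and its fixed points are one pair $\pm r^*$ of saddles or of
saddle--nodes.
\item[\textup{(c)}] We have $a_*=\gamma$ if $a_2-b\le-1$, and $a_*=\infty$ if
$a_2-b\ge-1/2$. In between,
\begin{align}
\gamma<a_*\le\frac{\gamma(a_2-b)}{1+2(a_2-b)} .\label{eq:bound}
\end{align}
\item[\textup{(d)}] There is exactly one pair of oscillation-death states if
$E>\ed(\delta)$, and there is none otherwise.
\item[\textup{(e)}] Unless $a_1=a_*>\gamma$, every solution converges to a fixed
point or to the periodic orbit.
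\end{enumerate}
\end{theorem}

The equality $a_1=\gamma$ is the Hopf condition $E\cos\delta=4\Lambda$ of
Ref.~\cite{OK}. The two cases in (b) correspond to the curves called HC
(heteroclinic) and SNIC (saddle--node on an invariant circle) there. Since $a_*$
is continuous, the oscillatory region has no other boundary when $\Omega'\ge0$.
Saddle--node bifurcations of cycles, homoclinic loops and small oscillations
around a nonzero fixed point are all excluded. For $\beta=0$, the coupling $K$
enters only through $a_1$. For each feedback, the couplings that sustain the
oscillation then form a single interval, which may be empty.

\subsection{Sharpness of the condition}

For $\Omega'<0$ the mean field can rotate clockwise, and the argument of
Appendix~\ref{app:loops} no longer applies. Appendix~\ref{app:sharp} shows that
the conclusion fails as well.

\begin{theorem}\label{thm:sharp}
Fix $\gamma$, $K$ and $\beta$. Equation~\eqref{eq:OA} has at most one periodic
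orbit for every $(E,\delta)$ if and only if $\Omega'\ge0$.

If $\Omega'<0<\Omega$ and $E$ is sufficiently large, there is an offset $\delta$
for which a stable and an unstable limit cycle surround the origin. For another
offset, a semistable limit cycle surrounds the origin.
\end{theorem}

Ozawa and Kori set aside the case $\Omega<0$, where they found that the double
zero eigenvalue at the origin unfolds differently. They also noticed numerically
that nonzero fixed points can undergo Hopf bifurcations for some parameters with
$\Omega>0$. Theorem~\ref{thm:sharp} shows that the dividing line is $\Omega'=0$
rather than $\Omega=0$, whatever the width $\gamma$.

\section{Optimal feedback parameters}

Let $\Lambda>0$, so that the population oscillates without feedback. We denote by
$\eglob$ the infimum of the strengths $E$ for which some offset makes $r=0$
globally asymptotically stable. We denote by $\edeath$ the infimum of those for
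which some offset produces an oscillation-death state.

\begin{theorem}\label{thm:opt}
Let $\Lambda>0$.
\begin{enumerate}
\item[\textup{(a)}] The origin is globally asymptotically stable for
Eq.~\eqref{eq:OA} if and only if $a_1\le\gamma$ and the closed disk $\bar D$
misses $\arc$. Some feedback achieves this if and only if $\Omega\tilde\omega>0$.
\item[\textup{(b)}] If $\Omega'\ge0$, then
\begin{align}
\eglob=4\sqrt{\Lambda^2+m^2},\qquad \delta_{\mathrm{glob}}=\arctan(m/\Lambda),
\end{align}
where
\begin{align}
m=\max\Bigl\{0,\ \max_{u\ge1}M(u)\Bigr\},\qquad
M(u)=\frac{\Lambda^2-\gamma^2(u-1)^2/4-\nu(u)^2}{2\nu(u)} .
\end{align}
\item[\textup{(c)}] If $\Omega'\ge0$, then
\begin{align}
\edeath=\Bigl(\Omega'+\frac1{u_0}\Bigr)\sqrt{1+\frac1{\gamma^2u_0^4}},\qquad
\delta_{\mathrm{death}}=-\frac\pi2-\arctan\frac1{\gamma u_0^2},
\end{align}
where $u_0$ is the only root in $(1,\infty)$ of
$\gamma^2u^4-\gamma(2\Lambda+\gamma)u^3-\Omega'u-1$.
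\end{enumerate}
Here $\delta_{\mathrm{glob}}$ and $\delta_{\mathrm{death}}$ are the limiting
offsets at which the infima are approached.
\end{theorem}

\begin{proof}
(a) If $a_1>\gamma$, the origin is unstable. If $\bar D$ meets $\arc$, there is a
nonzero fixed point. Otherwise the origin is the only fixed point, and there is no
loop by Lemma~\ref{lem:area} of Appendix~\ref{app:loops}. Every bounded complete
orbit then tends to the origin in both time directions. Since it cannot be
homoclinic, it is the origin itself. The global attractor is therefore $\{0\}$.

It remains to decide when there is a closed disk that has $\kappa$ on its
boundary, has its center in $\{\re z\le\gamma\}$, and misses $\arc$. By
Eq.~\eqref{eq:arc}, $\kappa$ lies above, on or below $\arc$ according as
$\tilde\omega$ is positive, zero or negative. There are three cases.

If $\tilde\omega>0$, then also $\Omega>0$. By concavity, some line of positive
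slope through $\kappa$ lies strictly above $\arc$. Any sufficiently large disk
that touches this line at $\kappa$ from above has the required properties.

If $\Omega<0$, then also $\tilde\omega<0$. Take $a_1=\gamma$ and
$a_2\to-\infty$. The top of $D$ is at height $a_2+b\to\kappa_2<-1$, so $\bar D$
eventually misses $\arc$.

If $\Omega\ge0\ge\tilde\omega$ and $a_1\le\gamma$, then $\gamma+\ii\kappa_2\in D$.
For $\Omega>0$, the segment from this point to $\kappa$ lies in $\bar D$ and meets
$\arc$. For $\Omega=0$, the point is $c(1)$, so $D$ meets $\arc$.

(b) The disk $\bar D$ misses $\arc$ when $|a-\kappa|<|a-c(u)|$ for all $u>1$.
These inequalities define a convex set of centers $a$ that contains $\kappa$.
Since $\kappa_1>\gamma$, it suffices to minimize $|a-\kappa|$ over the centers
$a=\gamma+\ii(\kappa_2+y)$ in this set. For these,
\begin{align}
be^{-\ii\delta}=\Lambda-\ii y,\qquad G=\gamma^2(u-1)^2/4+(y+\nu)^2 .
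\end{align}
As $\nu>0$, the inequality $G>b^2$ is equivalent to $y>M(u)$. Moreover
$M\to-\infty$ as $u\to\infty$. The admissible $y$ thus form a half-line with lower
end $\max M$, and the infimum of $|y|$ is $m$.

(c) By Proposition~\ref{prop:fixed}(c), $\edeath=\inf_\delta\ed(\delta)$. The
denominator in Eq.~\eqref{eq:ed} is largest at $\delta=-\arg(\lambda+\ii\nu)$.
Hence $\edeath=2\inf_u\sqrt{\lambda^2+\nu^2}$, which is twice the distance from
$\kappa$ to $\arc$. The derivative of $\lambda^2+\nu^2$ is
$-(\gamma u^2\lambda+\nu)/u^2$. The function $\gamma u^2\lambda+\nu$ is positive
while $\lambda\ge0$, and afterwards it decreases strictly to $-\infty$. Its only
zero is $u_0$, and substituting $\lambda=-\nu/(\gamma u_0^2)$ gives the formulas.
\end{proof}

Replacing $\max_uM(u)$ by $M(1)$ in (b) gives back the locally optimal strength
$\easync$ of Ref.~\cite{OK}. Since $M$ is strictly increasing near $u=1$, we have
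$\eglob>\easync$ exactly when $m>0$. Part (c) shows that the approximation
$\edeath\approx\Omega'$ of Ref.~\cite{OK} is always too small when $\Omega'\ge0$.
For example, take $\gamma=0.1$, $K=1.8$ and $\beta=0$, as in Fig.~2(c) of that
paper. Then $\easync=3.2$, whereas $\eglob\approx3.30$ with
$\delta_{\mathrm{glob}}\approx0.25$, and $\edeath\approx1.058$. The approximate
formulas of Ref.~\cite{OK} give $3.56$ and $1$ for the last two strengths.

\section{Robustness with respect to the initial distribution}

The results so far concern Eq.~\eqref{eq:OA}. Consider now the continuum limit of
Eq.~\eqref{eq:model} with any initial probability density $p_0(\theta,\omega)$
whose frequency marginal is $g$. The attraction of the order parameter to the
reduced dynamics is due to Ott and Antonsen \cite{OA09}; see also Ref.~\cite{DF}.
We include a short proof that needs no regularity of $p_0$.

\begin{corollary}
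Let $r(t)$ be the order parameter of the continuum model with initial density
$p_0$. If Eq.~\eqref{eq:H} holds, then $r(t)$ converges to a fixed point or to the
periodic orbit of Eq.~\eqref{eq:OA}, except possibly when $a_1=a_*>\gamma$. If
$a_1\le\gamma$ and $\bar D$ misses $\arc$, then $r(t)\to0$, with or without
Eq.~\eqref{eq:H}.
\end{corollary}

\begin{proof}
For $\im\omega\ge0$ and $|z_0|\le1$, let $Z(t;\omega,z_0)$ solve
\begin{align}
\dot z=\ii\omega z+\Phi(r(t))-\overline{\Phi(r(t))}\,z^2,\qquad z(0)=z_0 .
\end{align}
For real $\omega$ and $z=e^{\ii\theta}$ this is Eq.~\eqref{eq:model}, so
$r(t)=\iint Z(t;\omega,e^{\ii\theta})\,p_0\,d\theta\,d\omega$. We have
\begin{align}
\frac{d|z|^2}{dt}=-2(\im\omega)|z|^2+2(1-|z|^2)\re(\bar\Phi z).
\end{align}
Thus $|Z|\le1$. Being bounded and holomorphic in $\omega$, the function $Z$ is the
Poisson integral of its values on the real axis.

For $\im\omega>0$ and $t>0$, any two solutions lie in the open disk, and
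$Q=|z_1-z_2|^2/[(1-|z_1|^2)(1-|z_2|^2)]$ satisfies $\dot Q\le-2(\im\omega)Q$.
Hence the integral of $Z(t;\cdot,e^{\ii\theta})-Z(t;\cdot,0)$ against any Poisson
kernel tends to zero. Poisson kernels span a dense subspace of $L^1(\mathbb R)$,
so the same holds against $p_0(\theta,\cdot)$ for almost every $\theta$. By
dominated convergence, $r(t)-W(t)\to0$, where
\begin{align}
W(t)=\int Z(t;\omega,0)\,g(\omega)\,d\omega=Z(t;1+\ii\gamma,0).
\end{align}
Therefore $W$ solves Eq.~\eqref{eq:OA} up to an additive error that tends to zero.
Its limit set is invariant, so it lies in the open disk, and Thieme's theorem
applies. In the first case there is no separatrix cycle and at most one periodic
orbit. In the second there is no loop and no nonzero fixed point.
\end{proof}

\section{Conclusion and discussion}

For $\Omega'\ge0$, the phase diagram of the reduced equation needs no assumption
about its limit cycles. There is at most one periodic orbit and at most one pair
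of oscillation-death states, and the optimal feedback is determined by the
position of the point $\kappa$ relative to an arc of a hyperbola. For every
population with $\Omega'<0$, some feedback destroys the uniqueness.

The proof of Theorem~\ref{thm:main} uses only Eq.~\eqref{eq:polar}, with the
inequality in (d) read as $D\cap\arc\ne\emptyset$. It therefore applies to the
reduced equations of Refs.~\cite{CMG,MGC,BBA,FA} whenever the central frequency is
positive and Eq.~\eqref{eq:H} holds after it is scaled to one. For instance,
Eq.~(16) of the arXiv version of Ref.~\cite{MGC} has
$a=\varepsilon_1e^{\ii\alpha}/(2\omega_0)$ and $b=\varepsilon_2/(2\omega_0)$. By
Lemma~\ref{lem:area}, the coexistence of stable incoherence with a limit cycle,
reported there numerically, cannot occur in that equation as printed.

Several questions remain open. We have no closed formula for $a_*$, and we have not
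determined the maximal number of limit cycles when Eq.~\eqref{eq:H} fails. Our
proofs also depend on the Lorentzian density and on the limit of infinitely many
oscillators.

\appendix

\section{Location and shape of the loops}\label{app:loops}

We work with Eq.~\eqref{eq:X}. Let $J$ be a loop and $U$ its interior, which is an
invariant set. Put $\sigma=1$ if the flow runs counterclockwise along $J$, and
$\sigma=-1$ otherwise.

\begin{lemma}\label{lem:area}
For any parameters, $f$ is positive somewhere in $U$. In particular, there is no
loop if $a_1\le\gamma$.
\end{lemma}

\begin{proof}
The flow maps $U$ onto itself, so $\iint_UT\,d\xi\,d\eta=0$. Now use $T<2f$ for
$\zeta\ne0$, and $f\le a_1-\gamma$.
\end{proof}

We determine $\sigma$ from test arcs. Let $\chi(s)$, $s_1\le s\le s_2$, be a smooth
arc whose interior points lie in $U$, and let
$N=\im\bigl(\overline{d\chi/ds}\;X\bigr)$. Then
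\begin{align}
\sigma N(s_1)\le0\ \text{ if }\chi(s_1)\in J,\qquad
\sigma N(s_2)\ge0\ \text{ if }\chi(s_2)\in J .\label{eq:chord}
\end{align}
Indeed, $N=0$ at a fixed point. Near any other point, $J$ is a smooth arc tangent
to $X$, and $U$ lies on the side of $\sigma\ii X$. Up to a positive factor, $N$
equals
\begin{itemize}
\item $v$ on a ray directed outward,
\item $-w$ on a circle about the origin directed counterclockwise,
\item $X_2$ on a horizontal line directed to the right,
\item $-X_1$ on a vertical line directed upward.
\end{itemize}
We call the arc a \emph{chord} if both ends lie on $J$. By Eq.~\eqref{eq:chord},
$\sigma=1$ if the listed quantity increases strictly along some chord, and
$\sigma=-1$ if it decreases strictly. Since $v$ decreases strictly along rays, we
obtain the following rule:
\begin{quote}
(R) If an open ray from the origin contains a chord, then $\sigma=-1$, and
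$v\le0$ at the outer end of the chord.
\end{quote}

The next lemma adapts the familiar reason why planar cooperative systems have no
cycles \cite{Hirsch}. From Eq.~\eqref{eq:cart} and $u^2=1+\xi^2+\eta^2$,
\begin{align}
\frac{\partial X_2}{\partial\xi}
 &=\Bigl(a_2+b+\frac12\Bigr)+\frac{1+\eta^2}{2u^3}-\frac{\gamma\xi\eta}{2u},
\label{eq:X2}\\
\frac{\partial X_1}{\partial\eta}
 &=b-k+\frac{\eta^2}{2u^3}-\frac{\gamma\xi\eta}{2u}.\label{eq:X1}
\end{align}
Under Eq.~\eqref{eq:H}, the first derivative is positive wherever $\xi\eta\le0$.

\begin{lemma}\label{lem:surround}
Under Eq.~\eqref{eq:H}, every loop has the origin in its interior.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:area}, $a_1>\gamma$.

Suppose first that $0\notin\bar U$. Every ray that meets $U$ contains a chord, so
$\sigma=-1$ by (R). On the real axis $v=k+b>0$, so (R) also shows that $U$ misses
this axis. By symmetry we may assume $\eta>0$ on $U$. The flow crosses the axis
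transversally away from the origin, so $\eta>0$ on $J$ as well.

If $U$ meets the circle $f=0$, this circle contains a chord
$\vartheta_1\le\vartheta\le\vartheta_2$ with $0<\vartheta_1<\vartheta_2<\pi$. On it
$w=b\sin2\vartheta$, and Eq.~\eqref{eq:chord} gives
$\sin2\vartheta_1\le0\le\sin2\vartheta_2$. Then
$\vartheta_1\ge\pi/2\ge\vartheta_2$, which is absurd. Thus $f$ does not vanish on
$U$, and $f>0$ on $U$ by Lemma~\ref{lem:area}.

Now take a horizontal chord. At its right end $X_2=f\eta+(b+k)\xi\le0$, by
Eq.~\eqref{eq:chord}. Hence $\xi\le0$ there, and so along the whole chord. By
Eq.~\eqref{eq:X2}, $X_2$ increases strictly along the chord. This gives
$\sigma=1$, a contradiction.

Suppose next that $0\in J$. The origin is then not a source, so $k(1)<b$ by
Eq.~\eqref{eq:origin}. Therefore $|k|<b$ everywhere. The identity
\begin{align}
\frac{d(\xi\eta)}{d\tau}=2f\xi\eta+(b+k)\xi^2+(b-k)\eta^2
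\end{align}
shows that the set $V=\{\zeta\ne0:\xi\eta\ge0\}$ is forward invariant, and that any
fixed point in $V$ is an interior point of $V$. No orbit in $V$ tends to the
origin, because $w\ge f>0$ in $V$ near the origin. If we followed $J$ forward from
a point of $V$, we would thus never reach the origin. Hence $J$ misses $V$.

The connected set $J\setminus\{0\}$ therefore lies in one open quadrant with
$\xi\eta<0$, and $\bar U$ lies in the closure of that quadrant. Both derivatives in
Eqs.~\eqref{eq:X2} and \eqref{eq:X1} are positive there. A horizontal chord gives
$\sigma=1$ and a vertical chord gives $\sigma=-1$, again a contradiction.
\end{proof}

\begin{lemma}\label{lem:shape}
Assume Eq.~\eqref{eq:H}, and let $J$ be a loop.

\textup{(a)} $U$ is star-shaped about the origin, and $k(1)>b$. Moreover $v>0$ on
$\bar U\setminus\{0\}$, except at the fixed points on $J$.

\textup{(b)} $k\ge0$ on $J$.

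\textup{(c)} If $J$ is periodic, then $J=-J$. Otherwise its fixed points are one
pair $\pm\zeta^*$ of saddles or of saddle--nodes.
\end{lemma}

\begin{proof}
(a) Follow a ray from the origin to its first point on $J$. At that point
$\sigma v\ge0$ by Eq.~\eqref{eq:chord}. The real axis gives $\sigma=1$. By (R), no
ray enters $U$ a second time, so $U$ is star-shaped. Since $v$ decreases strictly
along rays, $v>0$ on $U\setminus\{0\}$, and the imaginary axis gives $k(1)>b$. By
continuity, $v\ge0$ on $J$. If $v=0$ at a point of $J$ that is not fixed, then
$w\ne0$ and $dv/d\tau=dk/d\tau\ne0$ there. So $v$ would change sign on $J$, which
is impossible.

(b) Otherwise $U$ meets the circle $k=0$, because $k(1)>0$. On this circle
$v=b\cos2\vartheta$. By (a), the circle contains a chord with $\cos2\vartheta>0$
at its interior points. Along this chord $-w=-f-b\sin2\vartheta$ decreases
strictly, contradicting $\sigma=1$.

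(c) The curves $J$ and $-J$ both surround the origin and enclose equal areas, so
they intersect. If $J$ is periodic, they coincide. Let $J$ be a separatrix cycle.
It contains no sink. By (b) and Proposition~\ref{prop:fixed}(b), its fixed points
belong to a single pair $\pm\zeta^*$ of saddles or saddle--nodes. If it contained
only one of them, then $J$ and $-J$ would be homoclinic loops at different points,
and hence disjoint.
\end{proof}

\section{Stability and uniqueness of the limit cycle}\label{app:stability}

Comparing the two halves of a cycle is a classical device for Li\'enard equations
\cite{Zhang}. Here the comparison is made in the angular variable.

\begin{lemma}\label{lem:stable}
Under Eq.~\eqref{eq:H}, there is at most one periodic orbit. It satisfies the bound
in Eq.~\eqref{eq:floquet}, and $f\le0$ where it crosses the imaginary axis.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:shape}, a periodic orbit is the graph of a $\pi$-periodic
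function $\varrho(\vartheta)$, and $v>0$ on it. For $0\le\vartheta\le\pi/2$, let
$\varrho_\pm,u_\pm,f_\pm,v_\pm$ denote the values at the angles $\pm\vartheta$.
Equation~\eqref{eq:wv} gives
\begin{align}
\frac{d\log\varrho_\pm}{d\vartheta}=\frac{\pm f_\pm+b\sin2\vartheta}{v_\pm},\qquad
v_\pm=k(u_\pm)+b\cos2\vartheta .
\end{align}
The function $\Delta=\log(\varrho_+/\varrho_-)$ vanishes at $0$ and at $\pi/2$, and
\begin{align}
\frac{d\Delta}{d\vartheta}=\frac{2f_+}{v_+}\qquad\text{wherever }\Delta=0 .
\label{eq:Delta}
\end{align}

We claim that $\Delta\ge0$. If not, let $(\vartheta_1,\vartheta_2)$ be a maximal
interval on which $\Delta<0$. Equation~\eqref{eq:Delta} gives
$f_+(\vartheta_1)\le0\le f_+(\vartheta_2)$. On the other hand,
\begin{align}
\frac{df_+}{d\vartheta}=-q\,(f_++b\sin2\vartheta),\qquad
q=\frac{\gamma(u_+-1/u_+)}{2v_+}>0 .
\end{align}
Thus $f_+\exp(\int_0^\vartheta q)$ decreases strictly on $[0,\pi/2]$, which is a
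contradiction. The claim follows. Equation~\eqref{eq:Delta} now also gives
$f_+(\pi/2)\le0$.

Since $k$ is decreasing, $\Delta\ge0$ implies $0<v_+\le v_-$. From
$\oint w\,d\tau=0$ we obtain
\begin{align}
\oint f\,d\tau=-b\oint\sin2\vartheta\,d\tau
=-2b\int_0^{\pi/2}\Bigl(\frac1{v_+}-\frac1{v_-}\Bigr)\sin2\vartheta\,d\vartheta\le0 .
\end{align}
By Eq.~\eqref{eq:T}, the logarithm of the Floquet multiplier is therefore
\begin{align}
\oint T\,d\tau\le-\frac\gamma2\oint\Bigl(u-\frac1u\Bigr)d\tau
=-2\gamma\oint\frac{R^2}{1-R^2}\,dt<0 .
\end{align}
So every periodic orbit is hyperbolic and attracting.

Two periodic orbits would bound an invariant annulus, which has no fixed point by
Lemma~\ref{lem:shape}(a). A nonperiodic orbit in this annulus would approach a
periodic orbit in backward time. This is impossible, since all periodic orbits
are attracting.
\end{proof}

\section{Derivation of the boundary of the oscillatory region}\label{app:boundary}

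We complete the proof of Theorem~\ref{thm:main}. Equation~\eqref{eq:H} is assumed
throughout; it does not involve $a_1$. Increasing $a_1$ by $\epsilon$ adds
$\epsilon\zeta$ to $X$ and leaves $v$ unchanged. In the region $v>0$ this is a
rotated family in the sense of Duff \cite{Duff}, and the first two steps are the
corresponding trapping arguments.

\emph{Step 1. If there is a loop at $a_1$, there is a periodic orbit at every
$a_1-\epsilon\in(\gamma,a_1)$.}
The compact set $\bar U$ is invariant under $X$. Being star-shaped, it is also
forward invariant under the field $-\epsilon\zeta$. By the product formula for the
flow of a sum, it is forward invariant under $X-\epsilon\zeta$. A nonzero fixed
point of the new field in $\bar U$ would have $v=0$. By Lemma~\ref{lem:shape}(a) it
would also be a zero of $X$, which is impossible. The origin is a source because
$k(1)>b$. The Poincar\'e--Bendixson theorem gives a periodic orbit.

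\emph{Step 2. A periodic orbit $\Gamma$ and a separatrix cycle $J$ cannot coexist.}
Let $\zeta^*$ be a fixed point on $J$. Since $v>0$ on $\Gamma$, the orbit $\Gamma$
crosses the ray through $\zeta^*$ between $0$ and $\zeta^*$. As $\Gamma$ is
disjoint from $J$, it lies in the interior $U$ of $J$. For small $\epsilon>0$, it
persists as an attracting orbit $\Gamma_\epsilon\subset U$ of $X+\epsilon\zeta$. As
in Step~1, $\bar U$ is backward invariant under this field and contains no nonzero
fixed point. The backward orbit of a point of $J$ stays outside
$\Gamma_\epsilon$, so its limit set is a periodic orbit. This cannot be the
attracting orbit $\Gamma_\epsilon$, which contradicts Lemma~\ref{lem:stable}.

\emph{Step 3. Among parameters with $a_1>\gamma$, those with a loop form a closed
set.}
Let $J_n$ be loops for a sequence of parameters whose limit has $a_1>\gamma$. In
the limit $k(1)\ge b$, so the origin is a source. Sources and sinks persist with
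uniform repelling or attracting neighborhoods. For large $n$, the loops $J_n$
therefore avoid fixed neighborhoods of the origin and of every sink of the limit
field. They are uniformly bounded, since $w<0$ wherever $f<-b$.

A subsequence converges in the Hausdorff metric to a compact invariant set
$\Sigma$ of the limit field. This set meets every ray, contains neither the origin
nor a sink, and satisfies $k\ge0$. By Proposition~\ref{prop:fixed}(b), its fixed
points, if any, belong to one pair $\pm\zeta^*$. Take a nonconstant orbit in
$\Sigma$. If one of its two limit sets is not a single point, that set contains a
loop. Otherwise the orbit is homoclinic, or it joins the two points $\pm\zeta^*$
and forms a loop together with its image under $\zeta\mapsto-\zeta$.

\emph{Step 4. The threshold.}
Fix $\gamma$, $a_2$ and $b$. The set of $a_1$ with a periodic orbit is open, by
hyperbolicity. By Lemma~\ref{lem:area} and Step~1 it is an interval
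$(\gamma,a_*)$, where $a_*=\gamma$ if the set is empty. With Lemmas~\ref{lem:shape}
and \ref{lem:stable}, this proves part (a).

If there is a separatrix cycle at $a_1$, then $a_1>\gamma$. Step~1 gives
$a_1\le a_*$, and Step~2 gives $a_1\ge a_*$. Conversely, if $\gamma<a_*<\infty$,
Step~3 gives a loop at $a_1=a_*$, and this loop is not periodic. With
Lemmas~\ref{lem:surround} and \ref{lem:shape}(c), this proves part (b). The
function $a_*$ is lower semicontinuous because hyperbolic orbits persist, and
upper semicontinuous by Step~3.

\emph{Step 5. Bounds on the threshold.}
If $a_2-b\le-1$, then $k(1)\le b$, and there is no loop by
Lemma~\ref{lem:shape}(a). If $a_2-b\ge-1/2$, then $v>0$ everywhere. For every
$a_1>\gamma$ the only fixed point is then a source, so a periodic orbit exists.

Let $-1<a_2-b<-1/2$. Orbits near the origin turn around it. At $a_1=\gamma$ they
spiral inward, because $T<0$ away from the origin. For slightly larger $a_1$, one
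inward turn persists while the origin becomes a source, so $a_*>\gamma$. This is
the supercritical Hopf bifurcation found in Ref.~\cite{OK}.

Where a periodic orbit crosses the imaginary axis, we have $f\le0$ by
Lemma~\ref{lem:stable}, and $k-b=v>0$. These inequalities say that
$a_1\le\re c(u)$ and $\im c(u)<a_2-b$. The inverse of the increasing function in
Eq.~\eqref{eq:arc} is $x=\gamma y/(1+2y)$, so Eq.~\eqref{eq:bound} follows. This
proves part (c).

Part (d) is contained in Proposition~\ref{prop:fixed}. Part (e) follows from (a),
(b) and the Poincar\'e--Bendixson theorem. \qed

\section{Construction of multiple periodic orbits}\label{app:sharp}

We prove Theorem~\ref{thm:sharp}. The case $\Omega'\ge0$ is covered by
Theorem~\ref{thm:main}. Since $\Omega'=2\Omega-1$, two cases remain.

\emph{Case $-1<\Omega'<0$, that is, $\Omega'<0<\Omega$.}
Let $a_1$ range over a compact interval, and for small $\epsilon>0$ put
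\begin{align}
b=\frac1{2\epsilon^2},\qquad a_2=\kappa_2-\sqrt{b^2-(a_1-\kappa_1)^2}.
\end{align}
Then $|a-\kappa|=b$. Thus varying $a_1$ means varying $\delta$ near $-\pi/2$ at the
fixed strength $E=2/\epsilon^2$. We have $k+b=\nu(u)+O(\epsilon^2)$. With
$\eta=\epsilon y$ and $\tau=\epsilon s$, Eq.~\eqref{eq:cart} becomes
\begin{align}
\frac{d\xi}{ds}=y+\epsilon f\xi+O(\epsilon^2),\qquad
\frac{dy}{ds}=\nu\xi+\epsilon fy+O(\epsilon^2).
\end{align}
Here $f$ and $\nu$ are evaluated at $u=\sqrt{1+\xi^2}$, and the field is analytic in
$(\xi,y,a_1,\epsilon)$. At $\epsilon=0$ it has the Hamiltonian
\begin{align}
H=\frac{y^2}2-\frac{\Omega'\xi^2}4-\frac{\sqrt{1+\xi^2}-1}2 .
\end{align}
The potential is a double well. The origin is a saddle, the level $H=0$ is a
figure eight, and each level $H=h>0$ is a single closed orbit around the origin.

The perturbation $(f\xi,fy)$ has divergence $2(a_1-S)$, where
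$S=\gamma(2+3u-1/u)/4$. Note that $S\ge\gamma$, with equality only at $\xi=0$. Let
$A(h)$ be the area of $\{H<h\}$, and let $\bar S(h)$ be the average of $S$ over this
region. By the Poincar\'e--Melnikov formula \cite{GH}, the change of $H$ in one
return to the positive $y$ axis is
\begin{align}
d(h,a_1)=2\epsilon A(h)\left[a_1-\bar S(h)\right]+O(\epsilon^2),
\end{align}
uniformly for $h$ in compact subsets of $(0,\infty)$.

If $\langle S\rangle_h$ is the time average of $S$ on the orbit $H=h$, then
\begin{align}
\frac{d\bar S}{dh}=\frac1A\frac{dA}{dh}\left(\langle S\rangle_h-\bar S\right).
\end{align}
As $h\downarrow0$, the fraction of time spent near the saddle tends to one, so
$\langle S\rangle_h\to\gamma$. Meanwhile $\bar S$ tends to a limit greater than
$\gamma$. Thus $\bar S$ decreases strictly for small $h$. As $h\to\infty$, the
regions $\{H<h\}$ scaled by $h^{-1/2}$ converge to an ellipse, so $\bar S\to\infty$.
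Hence $\bar S$ attains its minimum at some $h_0>0$. Choose $0<h_1<h_0<h_2$ and
$\mu>0$ such that $\bar S(h_1)$ and $\bar S(h_2)$ exceed $\bar S(h_0)+\mu$.

Let $a_1$ vary in $I=[\bar S(h_0)-\mu,\bar S(h_0)+\mu]$, and fix any sufficiently
small $\epsilon$. Then $d<0$ at $h_1$ and $h_2$ for all $a_1\in I$. By analyticity,
the zeros of $d$ in $[h_1,h_2]$ are isolated. The maximum of $d$ over $[h_1,h_2]$
is negative at the left end of $I$ and positive at the right end. At the right end,
$d$ changes sign in both directions, which gives an unstable and a stable limit
cycle. At some intermediate $a_1$ the maximum is zero, which gives a semistable
limit cycle.

\emph{Case $\Omega\le0$.}
Fix $u>1$, so that $\nu=\nu(u)<0$. Choose the feedback by $a=c(u)+f+\ii k$ and
$b=|a-\kappa|$, where $f$ and $k$ are now real parameters. The number $u$ is a root
of $G=b^2$ exactly when
\begin{align}
2(\lambda f+\nu k)=\lambda^2+\nu^2 .
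\end{align}
This defines a line of feedback parameters with coordinate $f$, on which $b>0$.
Along it the fixed point has trace $2(f-f_0)$, where $f_0=\gamma(u-1/u)/4$. At
$f=f_0$, Eq.~\eqref{eq:P} gives
\begin{align}
-2\nu P=\lambda^2+\nu^2+2f_0(\gamma u^2\nu-\lambda).
\end{align}
As $u\downarrow1$, the right-hand side tends to $\Lambda^2+\Omega^2$. If
$\Lambda=\Omega=0$, it equals $\frac14(1+\gamma^2)(u-1)^2+O((u-1)^3)$. In either
case $P>0$ for $u$ close to $1$.

For such $u$, a pair of nonreal eigenvalues crosses the imaginary axis with nonzero
speed at $f=f_0$. By the Hopf bifurcation theorem \cite{GH}, there are arbitrarily
small periodic orbits around this nonzero fixed point for suitable $f$ near $f_0$.
Such an orbit and its image under $\zeta\mapsto-\zeta$ are distinct. \qed

\end{document}
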